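# Weak-to-Strong Generalization Through Networks of Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model can learn a hard pattern from a weak supervisor when some training points show that pattern together with an easy one. Shin, Cooper and Sala (2025) formalized this overlap mechanism with a population error bound for one easy and one hard pattern. Their bound involves neither the overlap density nor the sample size, and they left multiple levels of difficulty open. We allow any number of patterns, with arbitrary pairs overlapping at arbitrary densities. The error is governed by the *overlap distance* $\Lambda$, the value of a flow problem in which each pattern pays for its most congested overlap. We prove a finite-sample bound for all students that contains the earlier theorem as its one-overlap, infinite-sample case. If the weak model has error $\varepsilon$, the minimax error on hard-only points is $\Theta(\min\{1,\varepsilon+\Lambda\})$ for every network of overlaps. The constants are absolute, provided each hypothesis class has complexity at least logarithmic in the number of patterns. A student that knows neither the densities nor the expansion constants attains this rate with high probability.

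## 1 Introduction

Students trained on the labels of a weaker model often outperform it (Burns et al., 2023). Shin et al. (2025) trace this effect to the data. On a point that contains both an easy and a hard pattern, the weak model reads the easy one and supplies a label from which the student can learn the hard one. Their main theorem shows that, under an expansion condition, a robust student that fits the weak labels on such points corrects mistakes on hard-only points.

Two questions remain. First, the theorem assumes a student with small population loss on the overlap, so it does not say how much overlap is needed to obtain one. Second, the hardest pattern may never occur with the easiest. Arithmetic may overlap with algebra, and algebra with calculus, while no problem combines arithmetic directly with calculus. Supervision must then travel through intermediate patterns, possibly along many routes.

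We answer both questions with one quantity, the ***overlap distance***.

- **A bound for every student.** Theorem 1 bounds the hard-only error by the weak error, a weighted training disagreement and the overlap distance. It implies the theorem of Shin et al.
- **The minimax rate of every network.** Theorems 2 and 3 give upper and lower bounds that match up to absolute constants.
- **Lower bounds for the most favorable data.** Theorem 4 assumes a perfect weak model and no distribution shift. Even then, the overlap distance in Theorem 1 is necessary up to a logarithm, and in balanced networks no learner improves on it.

Shortest paths, minimum cuts and effective resistance each give the wrong rate on some simple network. For example, many disjoint routes through intermediate patterns are no better than one, up to a constant factor.

## 2 Related Work

**Expansion and Weak-to-Strong Generalization.** Expansion has been used to analyze co-training (Balcan et al., 2004), self-training (Wei et al., 2021) and label propagation (Cai et al., 2021). Lang et al. (2024) introduced robust expansion for weak supervision, and Shin et al. (2025), the closest work to ours, applied it to overlaps. More recently, Chan et al. (2026) gave a Rademacher-type bound under neighborhood smoothness, and He and Huang (2026) found a minimax label correction for squared loss. These works treat one supervision step. Some include finite-sample bounds, and our upper bound for a single overlap uses standard tools. Our contribution is the formula for a general network and the matching lower bounds.

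**Supervision Along Chains and Graphs.** Learning from agreement between views goes back to Blum and Mitchell (1998). For gradual domain adaptation, Kumar et al. (2020) bound the error exponentially in the length of a chain, and Wang et al. (2022) give a linear bound under Lipschitz assumptions. Zhao et al. (2020) bound translation error through path lengths in a graph of language pairs. Arguments along a single path miss the gain from pooling routes, which can be unbounded (Section 5). We know of no earlier minimax characterization for a network of overlaps.

## 3 A Network Mechanism for Weak-to-Strong Generalization

### 3.1 The Overlap Distance Mechanism

**Setup.** Inputs have distribution $\mathbb P$ on $\mathcal X$ and true labels $y(x)\in\mathcal Y$. There are patterns $0,1,\dots,k$, of which $0$ is the easy one. Pattern $v$ has a distribution $\mu_v$ of points showing only that pattern. A *student* is a tuple $h=(h_1,\dots,h_k)$ from a class $\mathcal H$. Each $h_v$ outputs a label or the abstention symbol $\bot$, and $h_0=f_{\rm weak}$ is fixed. Write
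$$\mathrm{acc}_v(h)=\mu_v(h_v=y),\qquad \mathrm{err}_v(h)=1-\mathrm{acc}_v(h).$$
We want small $\mathrm{err}_t$ for a target pattern $t\ge1$.

**Assumptions and Notation.** An *overlap network* is a simple graph on the patterns. Each link $e=\{u,v\}$ has an overlap region $D_e\subset\mathcal X$ of *density* $\pi_e=\mathbb P(D_e)>0$, and the regions are disjoint. Let
$$\mathrm{dis}_e(h)=\mathbb P(h_u\ne h_v\mid D_e).$$
Each link is usable in one direction or in both. A *route* is a simple path from $0$ that follows usable directions. We assume every pattern is reached by a route.

The learner receives $m$ independent unlabeled points from $\mathbb P$ and knows their regions. Let $n_e$ be the number of points in $D_e$, and let $M_e(h)$ count those on which $h_u\neq h_v$. Suprema are assumed measurable, as is automatic for finite $\mathcal X$.

> **Main assumptions**
>
> **(A1) Complexity.** For $v\ge1$, the components $h_v$ realize at most $2^{d_v}$ output vectors on any $2m$ points of $\bigcup_{e\ni v}D_e$.
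>
> **(A2) Edge expansion.** We have $\mathrm{err}_0\le\varepsilon\le1$. If $e$ is usable from $u$ to $v$, then every student satisfies
> $$\mathrm{acc}_v(h)\ge c_e\big(\mathrm{acc}_u(h)-\mathrm{dis}_e(h)\big).$$
>
> **(A3) Consistency.** Some $h^*\in\mathcal H$ has $\mathrm{dis}_e(h^*)\le\varepsilon$ on links at $0$, and $\mathrm{dis}_e(h^*)=0$ on all other links.

We take $c_e\in(0,1]$, except that (1) and Corollary 1 below allow any $c_e>0$. In (A1), one can take $d_v$ to be the base-2 logarithm of the class size, or $O(\mathrm{VC}\cdot\log m)$ for binary classes.

Assumption (A2) says that a loss of accuracy across a link must appear as disagreement on the overlap, up to the factor $c_e$. It follows from the robust expansion assumed by Shin et al. (Appendix B.2).

It also holds under ***perfect expansion***. Here a complete point with one feature block per pattern is drawn from a single distribution, blocks are hidden independently of its content, and $h_v$ reads only block $v$. Then $\mathbb P(h_v=y\mid D_e)=\mathrm{acc}_v(h)$ for $v\in e$, so (A2) holds in both directions with $c_e=1$.

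**Generalizing Across Several Levels.** Send one unit of supervision from $0$ to $t$, split among routes. A link that carries $g_e$ has congestion $g_e/\pi_e$. The student can overfit pattern $v$ by about $d_v$ points in total, and this does the most harm on the most congested link at $v$.

**Definition 1 (Overlap distance).** For a random route $\gamma$ to $t$, let $g_e=\Pr(e\in\gamma)$. Minimizing over the distribution of $\gamma$, set
$$\Lambda_t=\min_\gamma\Big\{\sum_e(1-c_e)\,g_e+\frac1m\sum_{v=1}^k d_v\max_{e\ni v}\frac{g_e}{\pi_e}\Big\}.$$

This is the value of a linear program. For a single link it equals $1-c+d/(m\pi)$.

### 3.2 Training Without the Network Constants

The best flow depends on constants that are rarely known. The following rule does not use them.

> **Algorithm 1: Joint Overlap Training**
>
> **Input:** the sample, the class $\mathcal H$, a confidence level $\delta$.
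> 1. Set $s=\log_2(3k/\delta)$.
> 2. Keep the students with $M_e(h)=0$ on every link not at $0$.
> 3. Return one that minimizes $\widehat\varepsilon(h)=\max_{e\ni0}\,(M_e(h)-s)_+/\max\{n_e,1\}$.

## 4 Theoretical Analysis

We first give a guarantee for arbitrary students and recover the earlier theorem. We then show that training attains the overlap distance and that no learner can improve on it. Proofs are in Appendix B.

### 4.1 Weak-to-Strong Generalization via Overlap Flows

**Problem Setup.** Fix a random route $\gamma$ to $t$. Let $\bar c=\mathbb E\prod_{e\in\gamma}c_e$. For $e\in\gamma$, let $c(\gamma,e)$ be the product of the constants of $e$ and all later links of $\gamma$. Before sampling, choose weights $\omega_e$ with
$$\pi_e\omega_e\ge\mathbb E\big[c(\gamma,e)\mathbf 1\{e\in\gamma\}\big].$$
Define
$$p_v=\max_{e\ni v}\omega_e\quad(v\ge1),\qquad p_{\max}=\max_{v\ge1}p_v,\qquad \widehat{\mathrm{dis}}_\omega(h)=\frac1m\sum_e\omega_eM_e(h).$$

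**Theorem 1.** *Assume (A1) and (A2), and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, every student satisfies*
$$\mathrm{acc}_t(h)\ge\bar c\,(1-\varepsilon)-\frac{\widehat{\mathrm{dis}}_\omega(h)}{1-\alpha}-\frac{\sum_vd_vp_v+p_{\max}\log_2(1/\delta)}{\alpha m}.\tag{1}$$
*In particular, suppose all $d_v\ge\log_2(1/\delta)$, and take $\omega_e=g_e/\pi_e$ for an optimal $\gamma$ in Definition 1. Then, with the same probability, every student satisfies*
$$\mathrm{err}_t(h)\le\varepsilon+2\,\widehat{\mathrm{dis}}_\omega(h)+4\Lambda_t.\tag{2}$$

To compare with Shin et al., we recall their setting. Let $S_i$ be the pseudolabeled points of class $i$, split into $S_i^{\rm good}$ and $S_i^{\rm bad}$ according to whether the weak label is correct. Put
$$A=S_i^{\rm bad}\cap D_{\text{hard only}},\qquad B=S_i^{\rm good}\cap D_{\rm overlap},\qquad C=S_i\cap D_{\text{hard only}}.$$
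Let $\varepsilon_1,\varepsilon_2\in(0,1/2]$ be the weak error rates on $S_i\cap D_{\rm overlap}$ and on $C$. Write $\mathrm{err}(f,f'\mid U)=\mathbb P(f\ne f'\mid U)$. Let $R_\eta(f)$ be the set where $f$ is $\eta$-robust, and let $V_f=\{x\in B\cap R_\eta(f):f(x)=i\}$.

They assume that the sets $V_f$, $f\in\mathcal F$, satisfy $(c,q,\eta)$-robust expansion on $(A,B)$, and that
$$\mathbb P\big(f\ne f_{\rm weak}\text{ or }x\notin R_\eta(f)\mid S_i\cap D_{\rm overlap}\big)\le1-q-\varepsilon_1.\tag{3}$$
Their Theorem 4.1, in its formal version, concludes that
$$\mathrm{err}(f,y\mid C)\le \mathrm{err}(f,f_{\rm weak}\mid C)+\varepsilon_2-2c\varepsilon_2\big(1-\mathrm{err}(f,f_{\rm weak}\mid B)-\mathbb P(R_\eta(f)^c\mid B)\big).\tag{4}$$

**Corollary 1.** *In this setting, let $\pi=\mathbb P(B)$, and suppose the sets $V_f$ have at most $2^d$ traces on any $2m$ points. Let $M(f)$ count the sample points in $B\setminus V_f$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfying (3) obeys*
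$$\mathrm{err}(f,y\mid C)\le \mathrm{err}(f,f_{\rm weak}\mid C)+\varepsilon_2-2c\varepsilon_2\Big(1-\frac{M(f)}{(1-\alpha)m\pi}-\frac{d+\log_2(1/\delta)}{\alpha\,m\pi}\Big).$$

For a fixed $f$, letting $m\to\infty$ and then $\alpha\to0$ gives (4). The sample size enters through $m\pi$, the expected number of correctly pseudolabeled overlap points of class $i$. This proves a form of the informal claim of Shin et al. that overlap points determine the sample complexity of the hard pattern. The count $M(f)$ can also be bounded without true labels: it is at most the number of sampled overlap points where $f$ is not robust or contradicts the weak label.

### 4.2 Guarantees for Training and Matching Lower Bounds

**Training.** Two students attain the overlap distance.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) With the weights of (2), a minimizer $\hat h$ of $\widehat{\mathrm{dis}}_\omega$ satisfies $\mathbb E\,\mathrm{err}_t(\hat h)\le3\varepsilon+2\Lambda_t$.*

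*(b) Suppose all $d_v\ge\log_2(3k/\delta)$. For each target $t$, the output of Algorithm 1 satisfies $\mathrm{err}_t\le9\varepsilon+10\Lambda_t$ with probability at least $1-\delta$.*

**Optimality.** In the next two theorems, the network, its densities, $m$ and $t$ are arbitrary, and the $d_v$ are integers with $d_v\ge2\log_2(8k)$. Learners may be randomized and may predict outside $\mathcal H$. They know the network, the classes and all constants.

**Theorem 3.** *For any constants $c_e\in(0,1]$ and $\varepsilon\in[0,1]$, there are binary classes of sizes $2^{d_v}$ and a finite family of instances satisfying (A1)–(A3) such that every learner has, on some instance,*
$$\mathbb E\,\mathrm{err}_t\ge\tfrac1{32}\min\{1,\varepsilon+\Lambda_t\}.$$

Together with Theorem 2(a), this shows that ***the minimax error under (A1)–(A3), in the worst case over classes, is $\Theta(\min\{1,\varepsilon+\Lambda_t\})$ for every network.*** The constants do not depend on its size, depth, degrees or densities.

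The proof hides one bit that decides the label of many hard-only points. The dual of Definition 1 says how this uncertain mass can grow from pattern to pattern. Any overlap point that would expose the bit is masked by a parity belonging to one of its two patterns.

**Perfect Expansion.** Since (A2) is a weak assumption, one might hope for much better rates on ideal data. Let $\Pi_v=\sum_{e\ni v}\pi_e$, and define
$$\Gamma_t=\min_{\text{routes }\gamma\text{ to }t}\ \sum_{v\in\gamma\setminus\{0\}}\frac{d_v}{m\Pi_v}.$$

**Theorem 4.** *Let all links be usable in both directions, with $c_e=1$ and $\varepsilon=0$. The instances below have perfect expansion and satisfy (A3).*

*(a) There is an instance, satisfying (A1) with $1+d_v\log_2(2m+1)$ in place of $d_v$, in which the following holds with probability at least $7/8$. Some student has $M_e=0$ on every link and yet $\mathrm{err}_t\ge\min\{1,\Lambda_t/4\}$.*

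*(b) There are binary classes of sizes $2^{d_v}$ and a finite family of instances such that every learner has $\mathbb E\,\mathrm{err}_t\ge\frac1{16}\min\{1,\Gamma_t\}$ on some instance.*

Part (a) shows that a guarantee covering all students cannot improve on the term $\Lambda_t$ in (2) by more than a logarithmic factor, in any network.

For part (b), call a network *$K$-balanced* if $\Pi_v\le K\pi_e$ whenever $v\ge1$ and $e\ni v$. Using the best single route in Definition 1 gives $\Lambda_t\le K\Gamma_t$. So for bounded $K$, the overlap distance is the minimax rate even under perfect expansion. This covers a single overlap, and all bounded-degree networks with comparable densities.

## 5 Worked Examples

We report no experiments and instead evaluate the theory on specific networks. Throughout, links are two-way, $c_e=1$, $\varepsilon=0$ and $d_v=d\ge2\log_2(8k)$.

### 5.1 Depth and Width

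Give each link the same density $\pi$, and put $n=m\pi$.

**Disjoint routes.** Join $0$ to $t$ by $w$ disjoint routes of $L\ge2$ links. However the flow is split, the intermediate patterns contribute $(L-1)d/n$ in total. Hence $\Lambda_t=(L-1+1/w)\,d/n$. Also $\Gamma_t=((L-1)/2+1/w)\,d/n\ge\Lambda_t/2$.

**Interlinked layers.** Put $L-1$ layers of $w$ patterns between $0$ and $t$, and link consecutive layers completely, with $L\ge\max\{w,3\}$. The uniform flow gives
$$\Lambda_t\le\Big(2+\frac{L-2}{w}\Big)\frac dn\le\frac{3Ld}{wn}.$$
Every route meets every layer and $\Pi_v\le2w\pi$, so $\Gamma_t\ge Ld/(2wn)$.

By Theorems 2 and 4(b), the following rates are therefore minimax even under perfect expansion. Entries are orders of magnitude in units of $d/n$, before truncating the error at $1$.

| Network | Minimax error | Shortest path | Effective resistance | Inverse minimum cut |
|---|---|---|---|---|
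| Disjoint routes | $L$ | $L$ | $L/w$ | $1/w$ |
| Interlinked layers | $L/w$ | $L$ | $L/w^2$ | $1/w$ |

In the first network, raising $w$ at fixed $n$ multiplies the number of overlap points containing the target, yet the rate does not change. In the second, pooling gains a factor of $w$ over any single route.

### 5.2 Data Source Selection

Suppose a budget of $m$ points can be divided freely among the links, dropping those that receive nothing.

**Proposition 1.** *Let $L$ be the fewest links on a route to $t$. The minimum of $\Lambda_t$ subject to $\sum_e\pi_e\le1$ is $L^2d/m$. It is attained by dividing the budget evenly along one shortest route.*

So the cost of reaching a pattern is quadratic in its depth, and spreading a fixed budget over several routes does not lower it.

## 6 Conclusion

The overlap distance extends overlap density to any number of difficulty levels. It gives a finite-sample strengthening of the theorem of Shin et al. and determines the minimax error of every overlap network under edge expansion.

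The results have limits. We consider pairwise overlaps, assume that their regions have been identified, and do not claim that training is computationally efficient. The lower bounds require $d_v$ at least logarithmic in $k$. Under perfect expansion, we place the minimax rate of a general network between $\Gamma_t$ and $\Lambda_t$, up to constants and truncation at $1$, but do not determine it.

# Appendix

## A Glossary

| Symbol | Meaning |
|---|---|
| $\pi_e,\ c_e$ | Density and expansion constant of link $e$ |
| $d_v,\ \Pi_v$ | Complexity and total overlap density of pattern $v$ |
| $g_e,\ \omega_e$ | Flow and training weight on link $e$ |
| $p_v$ | Largest training weight at pattern $v$ |
| $n_e,\ M_e(h)$ | Sample points and disagreements in $D_e$ |
| $\Lambda_t,\ \Gamma_t$ | Overlap distance and the route length in Theorem 4(b) |

## B Theory Details

We will use that a binomial variable $N$ with mean at most $\nu$ satisfies
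$$\mathbb E\,2^N\le e^{\nu}\le2^{2\nu}.\tag{5}$$

### B.1 Proof of Theorem 1

Let $\mathrm{dis}_\omega(h)=\sum_e\pi_e\omega_e\,\mathrm{dis}_e(h)$, which is the mean of $\widehat{\mathrm{dis}}_\omega(h)$. Define
$$\Delta=\sup_h\Big[\mathrm{dis}_\omega(h)-\frac{\widehat{\mathrm{dis}}_\omega(h)}{1-\alpha}\Big].$$

**Lemma 1.** *Under (A1), $\mathbb E\Delta\le\sum_vd_vp_v/(\alpha m)$. With probability at least $1-\delta$,*
$$\Delta\le\frac{\sum_vd_vp_v+p_{\max}\log_2(1/\delta)}{\alpha m}.$$

The proof slices the network by weight, so that each pattern is paid for only in the slices that contain it. Within a slice we use the Vapnik–Chervonenkis ghost sample, in a shifted form like that of Zhivotovskiy and Hanneke (2018).

*Proof.* Put $\rho=\ln(1+\alpha)$ and $\sigma=-\ln(1-\alpha)$. Concavity gives $\rho\ge\alpha\ln2$. Also $\sigma/\rho\le1/(1-\alpha)$, because $\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)$ vanishes at $0$ and has derivative at least $\alpha^2/(1+\alpha)$.

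Set $p_0=\infty$. For $e=\{u,v\}$ let $p_e=\min\{p_u,p_v\}$, so that $\omega_e\le p_e\le p_{\max}$. For $0\le\tau<p_{\max}$, define $W_\tau=\{v\ge1:p_v>\tau\}$ and
$$Z_\tau(h,x)=\sum_{e=\{u,v\}:\,p_e>\tau}\frac{\omega_e}{p_e}\,\mathbf 1\{x\in D_e,\ h_u(x)\ne h_v(x)\}.$$
The regions are disjoint, so $Z_\tau\in[0,1]$. It depends on $h$ only through $(h_v)_{v\in W_\tau}$. By (A1), it has at most $N_\tau=2^{\sum_{v\in W_\tau}d_v}$ value vectors on any $2m$ points. Let
$$X_\tau=\sup_h\Big[\rho m\,\mathbb E_xZ_\tau(h,x)-\sigma\sum_{j=1}^mZ_\tau(h,x_j)\Big]-\ln N_\tau.$$

We claim that $\mathbb Ee^{X_\tau}\le1$. With an independent sample $x'_1,\dots,x'_m$, Jensen's inequality gives
$$N_\tau\,\mathbb Ee^{X_\tau}\le\mathbb E\sup_h\prod_j\exp\big(\rho Z_\tau(h,x'_j)-\sigma Z_\tau(h,x_j)\big).$$
Swap each pair $(x_j,x_j')$ independently with probability $1/2$, which preserves the joint law. Condition on the $2m$ points and bound the supremum by a sum over at most $N_\tau$ value vectors. Averaged over the swaps, each summand is a product of factors
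$$\tfrac12\big(e^{\rho z'-\sigma z}+e^{\rho z-\sigma z'}\big),\qquad z,z'\in[0,1].$$
This function is convex in $(z,z')$, and its values at the four corners are $1,1,1$ and $1-\alpha^2$. Every factor is therefore at most $1$, which proves the claim.

Let $\bar X=p_{\max}^{-1}\int_0^{p_{\max}}X_\tau\,d\tau$. By convexity, $\mathbb Ee^{\bar X}\le1$. Hence $\mathbb E\bar X\le0$, and $\bar X\le\ln(1/\delta)$ with probability at least $1-\delta$. Next,
$$\int_0^{p_{\max}} Z_\tau\,d\tau=\sum_e\omega_e\mathbf 1\{x\in D_e,\ h_u\ne h_v\},\qquad\int_0^{p_{\max}}\ln N_\tau\,d\tau=\ln2\sum_vd_vp_v.$$
Integrating the definition of $X_\tau$ thus gives, for every $h$,
$$\rho m\,\mathrm{dis}_\omega(h)-\sigma m\,\widehat{\mathrm{dis}}_\omega(h)\le p_{\max}\bar X+\ln2\sum_vd_vp_v.$$
Divide by $\rho m$, and use $\sigma/\rho\le1/(1-\alpha)$ and $\ln 2/\rho\le1/\alpha$. ∎

*Proof of Theorem 1.* Applying (A2) successively along a fixed route gives
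$$\mathrm{acc}_t(h)\ge(1-\varepsilon)\prod_{e\in\gamma}c_e-\sum_{e\in\gamma}c(\gamma,e)\,\mathrm{dis}_e(h).$$
Averaging over $\gamma$ yields
$$\mathrm{acc}_t(h)\ge\bar c(1-\varepsilon)-\mathrm{dis}_\omega(h),$$
and Lemma 1 gives (1).

When all $c_e\le1$, the weights $g_e/\pi_e$ are admissible and $1-\bar c\le\sum_e(1-c_e)g_e$. With $\alpha=1/2$, we obtain
$$\mathrm{err}_t(h)\le\varepsilon+\sum_e(1-c_e)g_e+2\,\widehat{\mathrm{dis}}_\omega(h)+\Delta.\tag{6}$$
If all $d_v\ge\log_2(1/\delta)$, Lemma 1 bounds $\Delta$ by $4\sum_vd_vp_v/m$ with probability at least $1-\delta$. This proves (2). ∎

### B.2 Proof of Corollary 1

We recall the definitions of Lang et al. (2024). The space $\mathcal X$ is finite, $\mathcal N$ is a symmetric neighborhood function, and edges have weight $w(x,x')=\mathbb P(x)\mathbb P(x')\mathbf 1\{x'\in\mathcal N(x)\}$. A point $x$ lies in $R_\eta(f)$ if $\mathbb P(f(x')\neq f(x)\mid x'\in\mathcal N(x))\le\eta$. Put
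$$P_{1-\eta}(U,A)=\min\{\mathbb P(T\mid A):w(T,U)\ge(1-\eta)\,w(\mathcal N(U),U)\}.$$
Robust expansion means that $P_{1-\eta}(V_f,A)>c\,\mathbb P(V_f\mid B)$ whenever $\mathbb P(V_f\mid B)>q$. The next lemma is the argument of Lang et al. and Shin et al., included for completeness.

**Lemma 2.** *If $f$ satisfies (3), then $\mathbb P(f=y\mid A)\ge c\,\mathbb P(V_f\mid B)$.*

*Proof.* The set $B$ has conditional probability $1-\varepsilon_1$ in $S_i\cap D_{\rm overlap}$. So (3) gives $\mathbb P(V_f\mid B)\ge q/(1-\varepsilon_1)$. Either $\mathbb P(V_f\mid B)=0$ and the claim is trivial, or $\mathbb P(V_f\mid B)>q$.

In the second case let $T=\{f=i\}$. Each point of $V_f$ sends at least a $1-\eta$ fraction of its edge weight into $T$. Hence $\mathbb P(T\mid A)\ge P_{1-\eta}(V_f,A)>c\,\mathbb P(V_f\mid B)$. Finally, $y=i$ on $A$. ∎

*Proof of Corollary 1.* Take one link, with region $B$. Let $\mu_0=\mathbb P(\cdot\mid B)$ and $\mu_1=\mathbb P(\cdot\mid A)$, so $\varepsilon=0$. To each $f$ satisfying (3), associate the predictor $h_1$ that equals $f$ on $A$, equals $i$ on $V_f$, and abstains elsewhere.

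The disagreement on the link is $1-\mathbb P(V_f\mid B)$, so Lemma 2 is exactly (A2). Inequality (1) with $\omega=c/\pi$ gives
$$\mathbb P(f=y\mid A)\ge c\Big(1-\frac{M(f)}{(1-\alpha)m\pi}-\frac{d+\log_2(1/\delta)}{\alpha m\pi}\Big).$$
On $C\setminus A$ we have $\mathbf 1\{f\ne y\}=\mathbf 1\{f\ne f_{\rm weak}\}$. On $A$ we have $\mathbf 1\{f\ne y\}\le\mathbf 1\{f\ne f_{\rm weak}\}+1-2\cdot\mathbf 1\{f=y\}$. Since $\mathbb P(A\mid C)=\varepsilon_2$,
$$\mathrm{err}(f,y\mid C)\le\mathrm{err}(f,f_{\rm weak}\mid C)+\varepsilon_2-2\varepsilon_2\,\mathbb P(f=y\mid A).$$
Combining the two displays proves the corollary.

To recover (4), take $\mathcal F=\{f\}$. Then $M(f)/(m\pi)$ converges to $\mathbb P(B\setminus V_f\mid B)$, which is at most $\mathrm{err}(f,f_{\rm weak}\mid B)+\mathbb P(R_\eta(f)^c\mid B)$. ∎

### B.3 Proof of Theorem 2

Use the weights of (2). Every route has exactly one link at $0$, so $\sum_{e\ni0}g_e=1$.

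**(a)** By minimality and (A3),
$$\mathbb E\,\widehat{\mathrm{dis}}_\omega(\hat h)\le\mathrm{dis}_\omega(h^*)=\sum_eg_e\,\mathrm{dis}_e(h^*)\le\varepsilon.$$
Take expectations in (6) and use $\mathbb E\Delta\le2\sum_vd_vp_v/m$.

**(b)** Fix a link $e$ at $0$. By (5) and Markov's inequality, each of the events
$$M_e(h^*)>2\varepsilon n_e+s,\qquad n_e>2m\pi_e+s$$
has probability at most $2^{-s}=\delta/(3k)$. For the first event, condition on $n_e$. There are at most $k$ links at $0$. So with probability at least $1-\delta$, none of these events occurs and (2), applied with confidence parameter $\delta/3$, holds.

Almost surely $h^*$ survives step 2. The output $\hat h$ therefore has $\widehat\varepsilon(\hat h)\le\widehat\varepsilon(h^*)\le2\varepsilon$. On links at $0$,
$$M_e(\hat h)\le s+2\varepsilon n_e\le4\varepsilon m\pi_e+3s,$$
and on all other links $M_e(\hat h)=0$. Since $\omega_{\{0,v\}}\le p_v$ and $s\le d_v$,
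$$\widehat{\mathrm{dis}}_\omega(\hat h)\le4\varepsilon+\frac3m\sum_vd_vp_v\le4\varepsilon+3\Lambda_t.$$
Substituting into (2) finishes the proof. ∎

### B.4 Proof of Theorem 3

**Lemma 3 (Dual lengths).** *There are numbers $\lambda_{e,v}\ge0$ for $v\in e$, with*
$$\lambda_{e,0}=0,\qquad m\sum_{e\ni v}\pi_e\lambda_{e,v}\le d_v\quad(v\ge1),$$
*such that every route to $t$ has length at least $\Lambda_t$ when link $e=\{u,v\}$ is given length $1-c_e+\lambda_{e,u}+\lambda_{e,v}$.*

*Proof.* For fixed $g$, the maximum of $\sum_{e\ni v}g_e\lambda_{e,v}$ under the constraint at $v$ is $(d_v/m)\max_{e\ni v}g_e/\pi_e$. Thus $\Lambda_t=\min_\gamma\max_\lambda\mathbb E[\mathrm{length}_\lambda(\gamma)]$. The objective is affine in each of $\lambda$ and the law of $\gamma$, and both range over polytopes. By the minimax theorem, the minimum and maximum can be exchanged. ∎

Let $\psi_v$ be the length of a shortest route to $v$ under these lengths. Then $\psi_0=0$ and $\psi_t\ge\Lambda_t$.

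**Parity instances.** The following construction uses parities as one-time pads. Put $d_0=1$. When present, block $v$ is a pair $(a_v,b_v)\in\mathbb F_2^{d_v}\times\mathbb F_2$. The class for $v\geq1$ consists of the maps $\langle\theta,a_v\rangle+b_v$ with $\theta\in\mathbb F_2^{d_v}$, and $\mathcal H$ is the product of these classes. The weak model is $f_{\rm weak}=b_0$, which corresponds to $\theta=0$. A predictor abstains when its block is absent.

An instance is indexed by a bit $\xi$ and keys $\kappa_v\in\mathbb F_2^{d_v-1}$. Its true parameters are $\theta_v^*=(\xi,\kappa_v)$. A point is drawn as follows.

1. With probability $\pi_e$, exactly the two patterns of $e$ are present. With the remaining probability, only $t$ is present, and the point has law $\mu_t$.
2. The vectors $a_v$ are drawn from a law, the *design*, that does not depend on the instance.
3. The label $y$ is an independent uniform bit, and $b_v=y+\langle\theta_v^*,a_v\rangle$.

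The design gives each present block one of three kinds:

- *plain*: $a_v=0$;
- *secret*: $a_v=(1,0,\dots,0)$;
- *masked*: $a_v=(0,\zeta)$ or $(1,\zeta)$, where the mask $\zeta\in\mathbb F_2^{d_v-1}$ is fresh and uniform.

Block $0$ is never masked.

**Lemma 4 (Masking).** *Suppose no overlap point has one plain and one secret block. Suppose also that, for each $v\ge1$, the expected number of masked $v$-blocks among the sampled overlap points is at most $d_v/4$. If a point from $\mu_t$ is non-plain with probability $\varphi$, then every learner has $\mathbb E\,\mathrm{err}_t\ge\varphi/4$ on some instance.*

*Proof.* Draw the instance uniformly, and draw a test point from $\mu_t$, conditioned on being non-plain. Reveal all kinds to the learner.

Let $N_v$ be the number of masks of pattern $v$ on sampled overlap points. Include the test point's mask, if it has one, among the masks of $t$. Given the kinds, a union bound over subsets shows that the masks of $v$ are linearly dependent with probability at most $2^{N_v+1}2^{-(d_v-1)}$. By (5), the mean of this bound is at most $2^{2-d_v/2}\le1/(2k)$. So with probability at least $1/2$, the masks of every pattern are linearly independent.

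Condition on the kinds and on vectors $a_v$ for which this holds. The pad bits $\langle\kappa_v,\zeta\rangle$, one for each of these masks, are then independent uniform bits, independent of $\xi$.

A single-pattern point reveals only a uniform bit independent of the instance. An overlap point reveals one such bit, $b_u$, together with
$$b_u+b_v=\langle\theta_u^*,a_u\rangle+\langle\theta_v^*,a_v\rangle.$$
If neither block is masked, they have the same kind and this sum is $0$. Otherwise the sum contains a pad bit that occurs nowhere else. The observations are therefore independent of the pair consisting of $\xi$ and the test point's pad bit.

The test label is $b_t+\langle\theta_t^*,a_t\rangle$. The inner product equals $\xi$ for a secret test block, and contains the unused pad bit for a masked one. In both cases the label is uniform given everything observed, so the learner errs with probability at least $1/2$. The average error over instances is at least $\varphi\cdot\frac12\cdot\frac12$. ∎

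*Proof of Theorem 3.* **The design.** Set
$$\varphi_v=\min\{1/2,\ \varepsilon+\psi_v/8\}.$$
Under $\mu_v$, block $v$ is secret with probability $\varphi_v$ and plain otherwise.

For a link $e$, name its ends so that $\varphi_u\le\varphi_v$, taking $u=0$ if $0\in e$. If $e$ is usable from $u$ to $v$, let
$$r_e=\Big(\varphi_v-\varphi_u-\frac{1-c_e}2\Big)_+,$$
and otherwise let $r_e=0$. In the usable case, $\psi_v\le\psi_u+1-c_e+\lambda_{e,u}+\lambda_{e,v}$. So in both cases $r_e\le(\lambda_{e,u}+\lambda_{e,v})/8$. Write $r_e=r_{e,u}+r_{e,v}$ with $0\le r_{e,j}\le\lambda_{e,j}/8$ for $j\in e$. On $D_e$, use the following law.

| Probability | Block $u$ | Block $v$ |
|---|---|---|
| $\varphi_u$ | secret | secret |
| $2r_{e,v}$ | plain | masked, $(1,\zeta)$ |
| $2r_{e,u}$ | masked, $(0,\zeta)$ | secret |
| remainder | plain | plain |

This is a valid distribution because $\varphi_u+2r_e\le2\varphi_v\le1$. Block $0$ is never masked because $\lambda_{e,0}=0$.

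**The assumptions hold.** The class sizes give (A1). The true parameters predict $y$ wherever their pattern is present. The weak model can err only when block $0$ is secret. This has probability $\varphi_0\le\varepsilon$ under $\mu_0$ and on each link at $0$. Thus (A3) holds and $\mathrm{err}_0\le\varepsilon$.

For the rest of (A2), call $h_j$ *wrong* if the first coordinate of its parameter differs from $\xi$. Then $\mathrm{err}_j=\varphi_j\mathbf 1\{h_j\text{ wrong}\}$, also for $j=0$. Let $e=\{u,v\}$ be usable from $j$ to $j'$. We claim that
$$\mathrm{err}_{j'}\le\mathrm{err}_j+\mathrm{dis}_e+\frac{1-c_e}2.\tag{7}$$

This is trivial unless $h_{j'}$ is wrong, so assume it is. If $h_j$ is also wrong, then $\mathrm{err}_j\ge\varphi_u$. If not, the two predictors disagree on the first row of the table, which has probability $\varphi_u$. This proves (7) when $j'=u$.

Now let $j'=v$. On each of the second and third rows, $h_u+h_v=1+\langle\kappa',\zeta\rangle$ for some fixed vector $\kappa'$. This equals $1$ with probability at least $1/2$, so these rows add at least $r_e$ to $\mathrm{dis}_e$. Since $\varphi_u+r_e\ge\varphi_v-(1-c_e)/2$, inequality (7) follows.

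Because $\mathrm{acc}_{j'}\ge1/2$, inequality (7) gives $\mathrm{acc}_j-\mathrm{dis}_e\le(2-c_e)\,\mathrm{acc}_{j'}$. Multiplying by $c_e$ and using $c_e(2-c_e)\le1$ proves (A2).

**The error is large.** No row of the table pairs a plain block with a secret one. By Lemma 3, the expected number of masked $j$-blocks is
$$m\sum_{e\ni j}2\pi_er_{e,j}\le d_j/4.$$
Lemma 4 now gives expected error at least $\varphi_t/4\ge\frac1{32}\min\{1,\varepsilon+\Lambda_t\}$. ∎

### B.5 Proof of Theorem 4

**(a)** Take $\lambda$ and $\psi$ from Lemma 3, and put $\varphi_v=\min\{1,\psi_v/4\}$. Every block of a complete point equals the same uniform variable $z\in(0,1]$. The label and the weak model are identically $1$.

The class for $v$ consists of the binary functions that differ in at most $d_v$ points from either the constant $1$ or $\mathbf 1\{z>\varphi_v\}$. It has at most $2(2m+1)^{d_v}$ output vectors on $2m$ points. Let $\mathcal H$ be the product class.

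Start from $h_v=\mathbf 1\{z>\varphi_v\}$. On a link $e=\{u,v\}$, the predictors disagree on an interval of length
$$|\varphi_u-\varphi_v|\le(\lambda_{e,u}+\lambda_{e,v})/4.$$
Split this interval into one piece for each $j\in e$, of length at most $\lambda_{e,j}/4$. Whenever a sample point of $D_e$ falls in the piece of $j$, flip $h_j$ at that point. The sampled values of $z$ are almost surely distinct, so this removes every training disagreement. The weak model is never flipped.

The number of flips of $h_j$ is binomial with mean at most $d_j/4$. By (5), it exceeds $d_j$ with probability at most $2^{-d_j/2}\le1/(8k)$. So with probability at least $7/8$, the resulting student belongs to $\mathcal H$. The flips have measure zero, and its error is $\varphi_t\ge\min\{1,\Lambda_t/4\}$.

**(b)** Use parity instances. Put $\beta_v=d_v/(4m\Pi_v)$ for $v\ge1$, and $\beta_0=0$. Let $\chi_v$ be the least value of $\sum_{j\in\gamma}\beta_j$ over routes to $v$. Then $\chi_0=0$ and $\chi_t=\Gamma_t/4$.

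To draw a complete point, take one uniform $z\in[0,1)$. Block $v$ is

- secret if $z<\chi_v-\beta_v$;
- masked, with $a_v=(0,\zeta)$, if $\chi_v-\beta_v\le z<\chi_v$;
- plain if $z\ge\chi_v$.

Then hide blocks independently of the point. This gives perfect expansion. Block $0$ is always plain, so the weak model is exact and (A3) holds.

For linked patterns $u$ and $v$, we have $\chi_v-\beta_v\le\chi_u$. Hence $v$ cannot be secret while $u$ is plain. The expected number of masked $v$-blocks on overlap points is at most $m\Pi_v\beta_v=d_v/4$. A test point is non-plain with probability $\min\{1,\Gamma_t/4\}$, and Lemma 4 completes the proof. ∎

### B.6 Proof of Proposition 1

Fix densities and a random route. Put $p_v=\max_{e\ni v}g_e/\pi_e$ for $v\ge1$, and $p_0=\infty$. Every link $e=\{u,v\}$ with $g_e>0$ satisfies $\pi_e\ge g_e/\min\{p_u,p_v\}$. Assign each link of a route to its later endpoint. Every route has at least $L$ links, so Cauchy–Schwarz gives
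$$1\ge\sum_e\pi_e\ge\mathbb E\sum_{v\in\gamma\setminus\{0\}}\frac1{p_v}\ge\frac{L^2}{\sum_{v\ge1}p_v}.$$
Hence $\Lambda_t\ge L^2d/m$. Giving density $1/L$ to each link of a shortest route makes $p_v=L$ on its $L$ non-initial patterns, which attains the bound. ∎
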